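# A critical density for quasi-clique MIP models on scale-free random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** A γ-quasi-clique is a vertex set that spans at least a γ-fraction of its possible edges. Veremyev, Prokopyev, Butenko and Pasiliao proposed mixed integer programming (MIP) models for finding a largest one, among them an edge-based model **F3** and an aggregated model **F4**. In their experiments, the linear programming (LP) gap of **F3** often disappears as γ decreases. We prove that such a transition occurs in a class of $n$-vertex random graphs with power-law exponent $\tau\in(2,3)$, which includes Chung–Lu graphs and standard geometric inhomogeneous random graphs. There is an explicit $\gamma^*\in(0,1)$ for which the following hold with high probability. For fixed $\gamma<\gamma^*$, the LP bound of **F3**, rounded down, equals the optimum. For fixed $\gamma>\gamma^*$, it is too large by a constant factor, and the smallest branch-and-bound tree with variable branching has $2^{\Theta(n^{(3-\tau)/2})}$ leaves. The LP bound of **F4** is too large by an explicit power of $n$ for every fixed γ. Exactness after rounding extends to $f(\cdot)$-dense subgraphs with $f(k)=\gamma k^\alpha$ and $3/2<\alpha<2$.

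**Keywords** Quasi-clique · Dense subgraph · Mixed integer programming · Branch-and-bound · Scale-free random graph · Phase transition

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph on $n$ vertices. We write $e(S)$ for the number of edges induced by $S\subseteq V$, and $\deg(i,S)$ for the number of neighbors of $i$ in $S$. Given a nonnegative function $f$, the set $S$ is *$f(\cdot)$-dense* if $e(S)\ge f(|S|)$, and $\omega(f)$ is the largest size of such a set. The choice $f(k)=\gamma\binom k2$ with $\gamma\in(0,1]$ gives the *γ-quasi-cliques*. Their largest size $\omega_\gamma$ is NP-hard to compute for every fixed γ [16].

Veremyev et al. [19] introduced the MIP models **F3** and **F4** for this problem. They proved that the LP bound of **F3** is at least as tight as that of **F4**, and that both are $O(\sqrt{|E|/\gamma})$. Their tables show an effect that these inequalities do not explain. On the Internet graph AS-735, the LP bound of **F3** rounds down to the optimum for each of $\gamma=0.1,\dots,0.5$. It does so for none of $\gamma=0.6,\dots,0.9$, where the gap grows to 38%. Several other networks behave similarly. We therefore ask whether a typical scale-free graph has a *critical density* below which **F3** needs no branching, and what happens above it.

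Later work on quasi-cliques developed further dual bounds and tested them on benchmarks [13,14]. Two other lines of research are close to our question.

(i) *Dense subgraphs of random graphs.* The value of $\omega_\gamma$ is known in dense models, in the regime where it is logarithmic [3,4]. For scale-free graphs, Janson et al. [11] found the clique number up to a factor $1+o(1)$, and Baguley et al. [2] studied the clique number and degeneracy in geometric models. Anantharam and Salez [1] determined the maximum subgraph density for light-tailed degree distributions and left heavy tails open.

(ii) *Relaxations on random instances.* Transitions in the exactness of the vertex cover LP have been studied by simulation and by methods of statistical mechanics [8,18]. Polynomial-size branch-and-bound (B&B) trees are known for random binary programs with a fixed number of constraints [9].

To our knowledge, neither $\omega_\gamma$ for $\gamma<1$ nor the gap of a quasi-clique MIP has been determined in a scale-free model. Our results concern the random graphs of Sect. 2.2, with exponent $\tau\in(2,3)$. They hold for fixed parameters with probability tending to one. With $N=n^{(3-\tau)/2}$, the contributions are the following.

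(i) We find the critical density $\gamma^*$ (Sect. 2.4). For $\gamma<\gamma^*$, the rounded LP bound of **F3** *equals* $\omega_\gamma$, although both are of order $N$. For $\gamma>\gamma^*$, their ratio is bounded away from one.

(ii) With variable branching, the smallest B&B tree for **F3** jumps at $\gamma^*$ from one node to $2^{\Theta(N)}$ leaves (Sect. 2.5). The lower bound survives the addition of all Boolean quadric inequalities.

(iii) Aggregation destroys the exact phase (Sect. 2.6). For every γ, the LP bound of **F4** is too large by a factor $\Theta(n^\beta)$, where $\beta=\frac{(\tau-1)(\tau-2)^2}{2(\tau^2-2\tau+2)}$.

(iv) For $f(k)=\gamma k^\alpha$ with $3/2<\alpha<2$, the rounded bound of the edge-based model is exact for every $\gamma>0$ (Sect. 3). For $\alpha=3/2$, which was tested in [19], the additive gap is $O(\log^4 n)$.

## 2 MIP models on scale-free graphs

### 2.1 Known formulations from [19]

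Let $f$ be convex. We use the trivial bounds on the solution size, so $k$ ranges over $1,\dots,n$.

**Model 1 (GF3($f$))**

$$
\begin{aligned}
\max\ &\sum_{i\in V}x_i\\
\text{s.t. }&\sum_{(i,j)\in E}y_{ij}\ge\sum_k f(k)z_k,\qquad y_{ij}\le x_i,\quad y_{ij}\le x_j\quad\forall (i,j)\in E,\\
&\sum_{i\in V}x_i=\sum_k kz_k,\qquad \sum_k z_k=1,\qquad \mathbf x\in\{0,1\}^V,\quad \mathbf y,\mathbf z\ge0.
\end{aligned}
$$

Model **F3** is the case $f(k)=\gamma\binom k2$. Fixing $z_k=1$ in it gives the feasibility model **F3**($k$).

**Model 2 (F4)** In **F3**, replace $\mathbf y$ and its constraints by

$$
\sum_{i\in V}v_i\ge\gamma\sum_k k(k-1)z_k,\qquad 0\le v_i\le \deg(i,V)\,x_i,\qquad v_i\le\sum_{j:(i,j)\in E}x_j\quad\forall i\in V.
$$

The LP optima of **GF3**($f$), **F3** and **F4** are denoted by $\omega^3_{LP}(f)$, $\omega^3_{LP}(\gamma)$ and $\omega^4_{LP}(\gamma)$.

In a *B&B tree* for **F3** or **F4**, each internal node fixes a free variable $x_i$ to 0 in one child and to 1 in the other. At each leaf, the LP relaxation must be infeasible or have value less than $\omega_\gamma+1$. Thus an optimal incumbent is given for free, and lower bounds on tree size apply to all rules for selecting variables and nodes.

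### 2.2 Random graphs and the critical density

Fix $\tau\in(2,3)$ and a dimension $d\ge1$. Put

$$a=\frac1{\tau-1},\qquad b=1-a\in(0,\tfrac12),\qquad N=n^{(3-\tau)/2}=n^{1-1/(2a)}.$$

Each vertex $i$ receives a uniform *rank* $r_i\in(0,n/N)$ and a uniform position $\theta_i$ in the torus $\mathbb R^d/\mathbb Z^d$. Each unordered pair receives a uniform $U_{ij}\in(0,1]$. All these variables are independent, and

$$(i,j)\in E\iff U_{ij}\le p(r_ir_j,\theta_i-\theta_j).$$

In the usual parametrization, $w_i=\sqrt n\,r_i^{-a}$ is a Pareto weight with exponent τ, and $(r_ir_j)^{-a}=w_iw_j/n$. The function $p$ is fixed, measurable and takes values in $[0,1]$. We assume the following.

- **(A1)** $p(u,\theta)$ is nonincreasing in $u$, even in θ, and equal to 1 for $u\le1$.
- **(A2)** $\kappa(u)=\int p(u,\theta)\,d\theta$ is continuous, and $\kappa(u)\sim c_0u^{-a}$ as $u\to\infty$, where $c_0>0$.
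- **(A3)** $\sqrt u\,\kappa(u)$ increases strictly up to some point and decreases strictly afterwards.

The Chung–Lu graph [7] has $p=\min\{1,u^{-a}\}$. Let $\operatorname{vol}\theta=(2\|\theta\|_\infty)^d$. The threshold geometric inhomogeneous random graph [5] has $p=1$ if $\operatorname{vol}\theta\le u^{-a}$, and $p=0$ otherwise. Both have $\kappa(u)=\min\{1,u^{-a}\}$. The soft version $p=\min\{1,(u^{-a}/\operatorname{vol}\theta)^\nu\}$ with $\nu>1$ has $\kappa(u)=(\nu u^{-a}-u^{-a\nu})/(\nu-1)$ for $u\ge1$. All three satisfy (A1)–(A3).

Define

$$K(u)=\int_0^u\kappa,\qquad m(t)=\frac{K(t^2)}t,\qquad M(t)=\int_0^tm=\frac12\int_0^t\!\!\int_0^t\kappa(rr')\,dr\,dr'.$$

By (A2), for large arguments,

$$K(u)\sim \frac{c_0u^b}b,\qquad m(t)\sim \frac{c_0t^{2b-1}}b,\qquad M(t)\sim\frac{c_0t^{2b}}{2b^2}.\tag{1}$$

With $u=t^2$, we have

$$t^2m'(t)=2u\kappa(u)-K(u)=\int_0^u\big(\sqrt u\,\kappa(u)-\sqrt{u'}\,\kappa(u')\big)\frac{du'}{\sqrt{u'}}.$$

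This expression is positive up to the turning point in (A3) and strictly decreasing afterwards. By (1), it is eventually negative. Hence $m'$ changes sign exactly once.

The function $tm(t)-M(t)$ starts at zero, has derivative $tm'(t)$ and is eventually negative. It therefore has a unique positive zero $t^*$, and $m'<0$ on $[t^*,\infty)$. The ratio $M(t)/t$ increases strictly up to $t^*$ and decreases strictly afterwards. Its maximum is $m^*=m(t^*)$. The **critical density** is

$$\gamma^*=\frac{2m^*}{t^*}=\frac{2M(t^*)}{(t^*)^2}.\tag{2}$$

It lies in $(0,1)$, since $m(t)\le t$ and $m'(t^*)<0$. For $\gamma<\gamma^*$, let $t_\gamma$ be the unique solution $t>t^*$ of $M(t)=\gamma t^2/2$. For $\gamma\ge\gamma^*$, let $t_\gamma=2m^*/\gamma$.

We write *w.h.p.* for probability $1-o(1)$, and *w.o.p.* (with overwhelming probability) if the failure probability is $O(n^{-A})$ for every $A$. Constants may depend on all fixed parameters. Let $L=\log^2n$. By the Chernoff bounds, a sum $Y$ of independent $[0,1]$-valued variables satisfies, for each fixed $\eta>0$,

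$$|Y-\mathbb EY|\le\eta(\mathbb EY+L)\quad\text{w.o.p.}\tag{3}$$

We may apply (3) to polynomially many sums at once. In particular, for $t\le n/N$ it applies to the size of $V_t=\{i:r_i\le t\}$, whose mean is $tN$. Given $r_i$ and $\theta_i$, it also applies to $\deg(i,V_t)$, whose mean

$$(1-1/n)\,N\,K(r_it)/r_i\tag{4}$$

is nonincreasing in $r_i$.

### 2.3 The concave envelope

#### 2.3.1 Nested optimal sets

Let $\hat e$ be the least concave function on $[0,n]$ with $\hat e(|S|)\ge e(S)$ for all $S$. For an integer $0<k<n$, put $\lambda_k=\hat e(k+1)-\hat e(k)$. Since $e(\cdot)$ is supermodular, $e(S)-\lambda_k|S|$ has a smallest maximizer $S_0(k)$ and a largest maximizer $S_1(k)\supseteq S_0(k)$. Let $\bar f$ be the piecewise linear interpolation of $f$ at the integers.

The next proposition restates standard facts about parametric dense subgraphs [10,12,15] in terms of Model 1.

**Proposition 1** *For every graph and every nonnegative convex $f$,*

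$$\omega^3_{LP}(f)=\max\{s\in[1,n]:\hat e(s)\ge\bar f(s)\}.\tag{5}$$

*The point $(k,\hat e(k))$ is a convex combination of $(|S_0|,e(S_0))$ and $(|S_1|,e(S_1))$, where $S_0=S_0(k)$ and $S_1=S_1(k)$. One can find in polynomial time a $k$-vertex set $R_k$ with*

$$e(R_k)\ge\hat e(k)-e(S_1\setminus S_0).$$

*Proof* Suppose $\sum_i x_i=s$. The best choice of $\mathbf z$ gives $\bar f(s)$. The best choice of $\mathbf y$ gives

$$\sum_{(i,j)\in E}\min\{x_i,x_j\}=\int_0^1e(\{i:x_i>\xi\})\,d\xi\le\hat e(s).$$

The left side is concave in $\mathbf x$ and equals $e(S)$ at the incidence vector of $S$. Its maximum subject to $\sum_i x_i=s$ is therefore $\hat e(s)$, which proves (5).

The function $\hat e(s)-\lambda_ks$ is maximal exactly on $[|S_0|,|S_1|]$, and this interval contains $k$. This proves the second statement.

Write $k=|S_0|+\xi|S_1\setminus S_0|$ with $\xi\in[0,1]$. Add to $S_0$ the $k-|S_0|$ vertices of $S_1\setminus S_0$ with the most neighbors in $S_0$. They carry at least a ξ-fraction of the edges between the two sets, so $e(R_k)\ge\hat e(k)-\xi\,e(S_1\setminus S_0)$. The value $\lambda_k$ is found by linear programming, and $S_0,S_1$ by minimum cuts [10]. □

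The ratio $\hat e(s)/s$ is nonincreasing. Hence, if $f(k)/k$ is nondecreasing, the set in (5) is empty or an interval starting at 1.

#### 2.3.2 Edge loads

We locate $S_0$ and $S_1$ by splitting each edge between its endpoints, as in the dual of the densest subgraph LP [1,6].

**Proposition 2** *Fix $T>0$ and a bounded nondecreasing function $g$ on $[0,T]$. Let $\Phi=\max_{0\le t\le T}\big(M(t)-\int_0^tg\big)$. There is a measurable $\psi:[0,T]^2\to[0,1]$ with $\psi(r,r')+\psi(r',r)=1$ such that $\ell_\psi(r)=\int_0^T\psi(r,r')\kappa(rr')\,dr'$ satisfies $\int_0^T(\ell_\psi-g)^+=\Phi$. Moreover, w.o.p.,*

$$e(S)\le N\sum_{i\in S}g(r_i)+(\Phi+o(1))N^2\qquad\forall S\subseteq V_T.\tag{6}$$

*Proof* The functions ψ, and the functions $\varphi:[0,T]\to[0,1]$, form weakly compact convex subsets of $L^2$ spaces. The expression $\int\varphi(\ell_\psi-g)$ is affine and weakly continuous in each argument. By the minimax theorem [17], the minimum over ψ and the maximum over φ may be interchanged. This gives

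$$\min_\psi\int(\ell_\psi-g)^+=\max_\varphi\left(\frac12\iint\kappa(rr')\min\{\varphi(r),\varphi(r')\}\,dr\,dr'-\int\varphi g\right).$$

The objective on the right is the average of its values at the level sets of φ. Since κ is nonincreasing and $g$ is nondecreasing, an initial interval is best among sets of given measure. The maximum is therefore Φ.

Now assign the fraction $\psi(r_i,r_j)$ of each edge $(i,j)$ inside $V_T$ to $i$. By (3), vertex $i$ receives $N\ell_\psi(r_i)+o(N)$ in total. Hence

$$e(S)-N\sum_{i\in S}g(r_i)\le N\sum_{i\in V_T}\big(\ell_\psi(r_i)-g(r_i)\big)^++o(N^2).$$

Another application of (3) gives (6). □

Take $T=t^*$ and $g\equiv m^*$. Then $\Phi=0$ and $\int\ell_\psi=M(t^*)=m^*t^*$, so $\ell_\psi=m^*$ almost everywhere. Split the edges inside $V_{t^*}$ according to this ψ. Assign every other edge entirely to its endpoint of larger rank, as is done for degeneracy in [2]. Let the *load* $\ell_i$ be the total received by $i$. By (3), w.o.p. and uniformly in $i$,

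$$\ell_i=(1+o(1))\,N\,m(\max\{r_i,t^*\})+o(L).\tag{7}$$

For all $S$ and all $t\ge t^*$, the construction gives $e(S)\le\sum_{i\in S}\ell_i$, with equality for $S=V_t$, and

$$e(S)-e(S\cap V_t)\le\sum_{i\in S\setminus V_t}\ell_i,\qquad e(S\cup V_t)-e(S)\ge\sum_{i\in V_t\setminus S}\ell_i.\tag{8}$$

In particular, $\max_S e(S)/|S|=(m^*+o(1))N$, and $V_{t^*}$ attains this value asymptotically.

Call $t=t_n$ a *scale* if either $t$ is a constant larger than $t^*$, or $t\to\infty$ and $tN\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The second case is needed only in Sect. 3. For a scale, put $\mu=Nm(t)$. By (1), $\mu=\Theta\big((n/(tN))^{2a-1}\big)$, which is at least a positive power of $n$.

Fix $\delta\in(0,1/4)$ with $(1-\delta)t>t^*$ for large $n$. Write $V^\pm=V_{(1\pm\delta)t}$, and call an integer $k$ *central* if $|k-tN|\le\delta tN/4$.

**Proposition 3** *Let $t$ be a scale. W.o.p., every central $k$ satisfies*

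$$V^-\subseteq S_0(k)\subseteq S_1(k)\subseteq V^+,\qquad\lambda_k=\Theta(\mu).$$

*Furthermore, $\hat e(\lfloor tN\rfloor)/(N^2M(t))\to1$ in probability.*

*Proof* Since $|S_0|\le k\le|S_1|$, the set $S_1$ is not contained in $V_{(1-\delta/2)t}$, and $S_0$ does not contain $V_{(1+\delta/2)t}$. Compare $S_1$ with $S_1\cap V_{(1-\delta/2)t}$, and $S_0$ with $S_0\cup V_{(1+\delta/2)t}$. Optimality, (7) and (8) give

$$(1-o(1))Nm\big((1+\delta/2)t\big)\le\lambda_k\le(1+o(1))Nm\big((1-\delta/2)t\big).$$

For fixed $c'>c\ge1-\delta$, the ratio $m(c't)/m(ct)$ has a limit in $(0,1)$. Hence $\lambda_k=\Theta(\mu)$, all loads in $V^-$ exceed $\lambda_k$, and all loads outside $V^+$ are less than $\lambda_k$. The inclusions now follow from (8).

Consequently, $e(V^-)\le\hat e(k)\le e(V^+)$. Summing (7) and using (3) gives $e(V^\pm)=(1+o(1))N^2M((1\pm\delta)t)$. The last statement follows because δ can be arbitrarily small. □

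#### 2.3.3 The rounding loss

Proposition 3 determines the optimum only up to a factor $1+o(1)$. For exactness, the loss $e(S_1\setminus S_0)$ must be small compared with μ, the contribution of a single vertex. The next proof shows that $m'(t)<0$ leaves the undecided vertices with too few neighbors to support one another.

**Proposition 4** *Let $t$ be a scale and let δ be sufficiently small. There is a deterministic $\Gamma=\Theta(L^2tN/\mu)$ such that, w.o.p., $e(S_1(k)\setminus S_0(k))\le\Gamma$ for all central $k$.*

*Proof* *Step 1: choice of constants.* Put

$$t_-=(1-\delta)t,\qquad J=[(1-2\delta)t,(1+\delta)t],\qquad D(r)=K(rt_-)/r,$$

and let

$$\sigma=\min_{r\in J}\big(-D'(r)\big)=\min_{r\in J}\frac{K(rt_-)-rt_-\kappa(rt_-)}{r^2}.$$

If $t$ is constant, then σ tends to $\kappa(t^2)-m'(t)>\kappa(t^2)$ as $\delta\to0$. If $t\to\infty$, then (1) gives $\sigma/\kappa(t_-^2)=a/b+O(\delta)+o(1)$, and $a/b>1$. In both cases we can fix δ and $\eta\in(0,1)$ so that, for large $n$,

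$$\kappa(t_-^2)\le(1-\eta)^4\sigma,\qquad \sigma=\Theta\big(\mu/(tN)\big)=O(1).\tag{9}$$

*Step 2: degrees decrease steadily with rank.* For a vertex $j$, let

$$h_j(r)=\big|\{i\in V^-\setminus\{j\}:U_{ij}\le p(rr_i,\theta_j-\theta_i)\}\big|.$$

This is the number of neighbors that $j$ would have in $V^-$ if its rank were $r$. The function $h_j$ does not depend on $r_j$. Call $j$ *regular* if

$$h_j(r)-h_j(r')\ge(1-\eta)\sigma N(r'-r)-L\qquad\text{for all }r<r'\text{ in }J.\tag{10}$$

Given $\theta_j$, the left side is a sum of independent indicators with mean $(1-1/n)N(D(r)-D(r'))$. Apply (3) to all pairs in a grid of spacing $1/(\sigma N)$, and extend to $J$ by monotonicity of $h_j$. It follows that w.o.p. all vertices are regular.

*Step 3: conditioning on a closure.* Fix an integer $\Lambda\in[0,n]$. Starting from $V^-$, repeatedly add a vertex that has more than Λ neighbors in the current set. The final set $B_\Lambda$ does not depend on the order of the additions.

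Fix $I\subseteq V$ with $|I|\le2tN$. Let $\mathcal F_I$ record the ranks and positions in $I$, and the variables $U_{ii'}$ with $i,i'\in I$. For $j\notin I$, the *data of $j$* are $r_j$, $\theta_j$ and $(U_{ij})_{i\in I}$. The event $B_\Lambda=I$ occurs exactly when both of the following hold:

- the same process, run inside $G[I]$ from $V^-\cap I$, reaches all of $I$;
- for each $j\notin I$, the event $\mathcal N_j=\{r_j>t_-,\ \deg(j,I)\le\Lambda\}$ occurs.

The first condition is determined by $\mathcal F_I$. Hence, given $\mathcal F_I$ and $B_\Lambda=I$, the data of the vertices $j\notin I$ are independent, each being conditioned only on $\mathcal N_j$. The variables $U_{jj'}$ with $j,j'\notin I$ are unaffected.

The probability $\pi=\mathbb P(\mathcal N_j\mid\mathcal F_I)$ does not depend on $j$, and

$$\mathbb P(B_\Lambda=I,\ \pi<1-\eta)\le(1-\eta)^{n-|I|}.$$

There are only $e^{o(n)}$ choices of $I$. We may therefore condition on $\mathcal F_I$ and $B_\Lambda=I$, and assume that $\pi\ge1-\eta$.

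*Step 4: vertices of small deficit.* The *deficit* of $j\notin I$ is $\Lambda-\deg(j,I)\ge0$. Let $Z_q$ be the set of regular vertices outside $I$ with rank in $J$ and deficit at most $q$.

Under our conditioning, $V^-=\{i\in I:r_i\le t_-\}$. Thus regularity of $j$ depends only on $\mathcal F_I$, $\theta_j$ and $(U_{ij})_{i\in I}$. Hold these fixed. Then $\deg(j,I)$, as a function of $r_j$, is $h_j$ plus a nonincreasing function. By (10), the ranks that put $j$ in $Z_q$ lie in an interval of length at most $(q+L)/((1-\eta)\sigma N)$.

Ranks have density $N/n$, and conditioning on $\mathcal N_j$ multiplies probabilities by at most $1/\pi$. So, for every measurable subset $A$ of the torus, the conditional probability satisfies

$$\mathbb P(j\in Z_q,\ \theta_j\in A)\le\frac{|A|\,(q+L)}{(1-\eta)^2\sigma n}.\tag{11}$$

Let $Q=\lceil L/\eta\rceil$. By (3) and (11), $|Z_Q|=O(L/\sigma)$ w.o.p.

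Next fix $j'\notin I$ and its data. All ranks outside $I$ exceed $t_-$, so $j$ and $j'$ are adjacent with probability at most $p(t_-^2,\theta_j-\theta_{j'})$. By (9) and (11), for $q\ge Q$ the degree $\deg(j',Z_q)$ is a sum of independent indicators with mean at most

$$\frac{\kappa(t_-^2)(q+L)}{(1-\eta)^2\sigma}\le(1-\eta)^2(1+\eta)q\le(1-\eta)q.$$

Hence, w.o.p.,

$$\deg(j',Z_q)<q\qquad\text{for all }j'\notin I\text{ and all integers }Q\le q\le n.\tag{12}$$

The estimates are uniform in the conditioning. By a union bound, they hold for all Λ with $|B_\Lambda|\le2tN$.

*Step 5: conclusion.* Let $k$ be central and take $\Lambda=\lfloor\lambda_k\rfloor$. By optimality, no vertex outside $S_0$ has more than Λ neighbors in $S_0$. Since $V^-\subseteq S_0$, we obtain $B_\Lambda\subseteq S_0\subseteq V^+$, and so $|B_\Lambda|\le2tN$.

Again by optimality, each vertex of $S_1$ has at least Λ neighbors in $S_1$. Suppose $S_1\setminus B_\Lambda$ is nonempty, and let $j'$ be a vertex in it with the largest deficit $q$. Then $S_1\setminus B_\Lambda\subseteq Z_q$, and $j'$ has at least $q$ neighbors in this set. By (12), $q<Q$. Thus $S_1\setminus S_0\subseteq Z_Q$, and (12) gives $e(Z_Q)\le Q|Z_Q|=O(L^2/\sigma)$. □

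It remains to rule out a near tie between $\hat e$ and $f$ at the rounded LP value.

**Proposition 5** *Let $f$ be nonnegative and convex, with $f(k)/k^\alpha$ nondecreasing for some fixed $\alpha\in(1,2]$. Let $t$ be a scale such that $\omega^3_{LP}(f)/(tN)\to1$ in probability, and let Γ be as in Proposition 4. Then:*

*(i) w.h.p., $\omega^3_{LP}(f)-\omega(f)=O(1+\Gamma/\mu)$;*

*(ii) if $\Gamma=o(\mu)$, then w.h.p. $R_k$ is $f(\cdot)$-dense for $k=\lfloor\omega^3_{LP}(f)\rfloor$, and so $\omega(f)=\lfloor\omega^3_{LP}(f)\rfloor$.*

*Proof* (i) W.h.p., $k=\lfloor\omega^3_{LP}(f)\rfloor$ is central, and $\hat e(k)\ge f(k)$ by the observation after Proposition 1. Let $k'\le k$ be central. Concavity gives $\hat e(k')\ge(k'/k)\hat e(k)$ and $\hat e(k)\ge k\lambda_k$. Also $f(k')\le(k'/k)^\alpha\hat e(k)$. Therefore

$$\hat e(k')-f(k')\ge\hat e(k)\left(\frac{k'}k-\Big(\frac{k'}k\Big)^\alpha\right)\ge c\mu(k-k')\tag{13}$$

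for a constant $c>0$. Take $k'=k-\lceil\Gamma/(c\mu)\rceil$, which is central w.h.p. because $\Gamma/\mu=o(tN)$. Propositions 1 and 4 give $e(R_{k'})\ge f(k')$.

(ii) We keep the notation of the previous proof and put $J'=[(1-2\delta)t,t_-]$. Let $\mathcal G$ be the event that:

- the inclusions and bounds of Propositions 3 and 4 hold;
- all vertices are regular, and $k$ is central;
- at least $\delta tN/2$ vertices have rank in $J'$, and each of them has $O(\mu)$ neighbors in $V^+$.

By (3) and (4), $\mathcal G$ holds w.h.p. Let $\mathcal B$ be the event that $\mathcal G$ holds and $\hat e(k)<f(k)+\Gamma$. On $\mathcal G\setminus\mathcal B$ we have $e(R_k)\ge f(k)$, so it suffices to prove $\mathbb P(\mathcal B)\to0$.

Fix a vertex $j$ and all random variables except $r_j$. For $r\in J'$, let $G^r$ be the graph with $r_j=r$, and let $\hat e^{\,r}$ be its envelope. The sets $V^\pm$ do not depend on $r$, and both contain $j$. Let $X_k$ be the set of $r\in J'$ for which $\mathcal B$ occurs with rounded LP value $k$.

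Suppose that $r<r'$ both lie in $X_k$. The sets $S_0(k)$ and $S_1(k)$ of $G^{r'}$ contain $V^-$, so each of them gains at least $h_j(r)-h_j(r')$ edges in $G^r$. By Proposition 1,

$$h_j(r)-h_j(r')\le\hat e^{\,r}(k)-\hat e^{\,r'}(k)<\Gamma.$$

By (10), $X_k$ has diameter $O(\Gamma/(\sigma N))$.

Next suppose that $r\in X_k$ and $r'\in X_{k'}$ with $k'<k$. The sets $S_0(k')$ and $S_1(k')$ of $G^r$ lie in $V^+$, so each of them loses $O(\mu)$ edges in $G^{r'}$. By (13),

$$c\mu(k-k')\le\hat e^{\,r}(k')-f(k')\le\hat e^{\,r}(k')-\hat e^{\,r'}(k')+\Gamma=O(\mu).$$

Hence only $O(1)$ of the sets $X_k$ are nonempty, and

$$\mathbb P(\mathcal B,\ r_j\in J')=\frac Nn\cdot O\Big(\frac\Gamma{\sigma N}\Big).$$

Summing over $j$ gives $(\delta tN/2)\,\mathbb P(\mathcal B)=O(\Gamma/\sigma)$. By (9), $\mathbb P(\mathcal B)=O(\Gamma/\mu)=o(1)$. □

### 2.4 LP relaxation bounds

**Theorem 1** *Let $G$ be the random graph of Sect. 2.2, with $\tau\in(2,3)$ and (A1)–(A3). Fix $\gamma\in(0,1]$.*

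*(i) $\omega^3_{LP}(\gamma)/N\to t_\gamma$ in probability.*

*(ii) If $\gamma<\gamma^*$, then w.h.p. $\omega_\gamma=\lfloor\omega^3_{LP}(\gamma)\rfloor$, and the rounding in Proposition 1 returns a maximum γ-quasi-clique.*

*(iii) If $\gamma>\gamma^*$, there is a constant $t_0<t_\gamma$ such that w.h.p. $N/2\le\omega_\gamma\le t_0N-1$.*

*Proof* (i) Let $\gamma<\gamma^*$. For constant $t>t^*$, Proposition 3 shows that w.h.p. $\lfloor tN\rfloor$ is feasible in (5) if $t<t_\gamma$, and infeasible if $t>t_\gamma$. The claim follows because the feasible set is an interval.

Let $\gamma\ge\gamma^*$. By (7), $\hat e(s)\le(m^*+o(1))Ns$ for all $s$. By concavity, $\hat e(s)\ge(m^*-o(1))Ns$ for $s\le|V_{t^*}|$. Since $2m^*/\gamma\le t^*$, the claim follows from (5).

(ii) The constant $t_\gamma$ is a scale with $\mu=\Theta(N)$ and $\Gamma=\Theta(\log^4n)$. Apply Proposition 5 with $\alpha=2$.

(iii) The lower bound holds because $V_1$ is a clique by (A1). For the upper bound, we show that for some constant $c>0$, w.o.p.,

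$$e(S)\le m^*N|S|-cN^2\qquad\text{whenever }t_\gamma N/2\le|S|\le t_\gamma N.\tag{14}$$

Let $T=2t^*$ and $S'=S\cap V_T$. If $|S\setminus V_T|\ge t_\gamma N/4$, then (14) follows by summing loads, since $m(T)<m^*$. Otherwise $|S'|\ge t_\gamma N/4$. By (7) and (8), $e(S)\le e(S')+m^*N|S\setminus V_T|$, so it suffices to prove the inequality in (14) for $S'$.

Let $r_0=\min\{1/T,t_\gamma/5\}$ and $H=V_{r_0}$, so that $|H|<|S'|$. By (A1), each vertex of $H$ is adjacent to all other vertices of $V_T$. Exchanging a vertex of $S'\setminus H$ for one of $H\setminus S'$ therefore does not decrease $e(S')$. We may thus assume $H\subseteq S'$.

Put $t'=(t_\gamma+t^*)/2<t^*$, and define $\varepsilon>0$ by

$$\varepsilon t'=\min_{r_0\le t\le t'}\big(m^*t-M(t)\big).$$

Then $M(t)-(m^*+\varepsilon)t\le-\varepsilon t'$ on all of $[r_0,T]$. Apply (6) with $g=0$ on $[0,r_0]$ and $g=m^*+\varepsilon$ on $(r_0,T]$. Here $\Phi\le(m^*+\varepsilon)r_0-\varepsilon t'$. As $|H|=(r_0+o(1))N$, we obtain

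$$e(S')\le(m^*+\varepsilon)N|S'|-(\varepsilon t'-o(1))N^2\le m^*N|S'|-\big(\varepsilon(t'-t_\gamma)-o(1)\big)N^2.$$

This proves (14).

Since $m^*t_\gamma=\gamma t_\gamma^2/2$, some $t_0\in(t_\gamma/2,t_\gamma)$ satisfies $m^*t_0-c<\gamma t_0^2/2$. By (14), no γ-quasi-clique has $\lfloor t_0N\rfloor$ vertices. There is no larger one either, because deleting a vertex of minimum degree does not decrease the edge density. □

**Remark 1** The values $\gamma^*$ and $t_\gamma$ depend on $p$ only through κ. Thus the Chung–Lu graph and the threshold geometric graph in any fixed dimension have the same critical density, although their clustering is very different [5]. For $\gamma<\gamma^*$, they also have the same $\omega_\gamma$ up to a factor $1+o(1)$.

### 2.5 Branch-and-bound trees and feasibility MIPs

**Theorem 2** *Under the assumptions of Theorem 1, w.h.p. the smallest B&B tree for **F3** consists of the root alone if $\gamma<\gamma^*$, and has $2^{\Theta(N)}$ leaves if $\gamma>\gamma^*$.*

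*Proof* The first statement follows from Theorem 1(ii). Let $\gamma>\gamma^*$.

*Lower bound.* Put $k=\omega_\gamma+1\in[N/2,t_0N]$, and let $\varepsilon>0$ be a small constant. Consider a node with at most $\varepsilon N$ fixed variables. Let $I$ be the set of vertices fixed to 1, and let $R$ be the set of free vertices of $V_{t^*}$. Since $t_0<t^*$, the number $\xi=(k-|I|)/|R|$ lies in $[0,1]$. Moreover,

$$e(R)\ge e(V_{t^*})-\varepsilon N|V_{t^*}|\ge(m^*-2\varepsilon)N|R|.$$

Set $x_i=1$ on $I$, $x_i=\xi$ on $R$, and $x_i=0$ elsewhere. Set $y_{ij}=\min\{x_i,x_j\}$ and $z_k=1$. Because $\gamma t_0/2<m^*$, for small ε we have

$$\sum y_{ij}\ge\xi e(R)\ge(1-2\varepsilon)(m^*-2\varepsilon)Nk\ge\frac{\gamma t_0Nk}2\ge\gamma\binom k2.$$

This point is feasible with value $\omega_\gamma+1$, so the node is not a leaf. Every leaf therefore has depth greater than $\varepsilon N$.

*Upper bound.* Using (1), choose constants in the following order:

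- $T_0\ge t^*$ with $m(T_0)\le\gamma/32$, and $c_1=\gamma/(64m^*)$;
- $T_1$ with $K(T_0T_1)/T_0\ge2t_\gamma+2$;
- $\varepsilon=\min\{\gamma/16,\ c_1/(2T_1)\}$;
- $T\ge t^*$ with $m(T)\le\varepsilon/2$.

Branch on all vertices of $V_T$. This creates $2^{O(N)}$ terminal nodes. Suppose that one of them, with $I$ fixed to 1, has a feasible point of value $s\ge\omega_\gamma+1$.

Every edge not inside $V_T$ is assigned to an endpoint outside $V_T$, whose load is at most $\varepsilon N$. Hence $\bar f(s)\le e(I)+\varepsilon N(s-|I|)$. Both sides are linear between consecutive integers, so some $k\in\{\lfloor s\rfloor,\lceil s\rceil\}$ satisfies

$$\gamma\binom k2\le e(I)+\varepsilon N(k-|I|).\tag{15}$$

Here $k>\omega_\gamma$, $k\ge|I|$ and $N/2\le k\le2t_\gamma N$.

Inequality (15) gives $e(I)\ge\gamma kN/8$. The loads give $e(I)\le2m^*N|I\cap V_{T_0}|+\gamma kN/16$. Therefore $|I\cap V_{T_0}|\ge c_1N$.

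By (3) and (4), each vertex of $V_{T_0}$ has at least $(2t_\gamma+1)N$ neighbors in $V_{T_1}$, and at least $N$ of them lie outside $I$. Thus $V_{T_1}\setminus I$ has at least $k-|I|$ vertices, and their average number of neighbors in $I$ is at least $c_1N^2/(2T_1N)\ge\varepsilon N$. Add to $I$ the $k-|I|$ of them with the most such neighbors. By (15), the result is a γ-quasi-clique of size $k>\omega_\gamma$, a contradiction. □

**Remark 2** The point used for the lower bound has $z_{\omega_\gamma+1}=1$. The bound therefore holds for proving that **F3**($\omega_\gamma+1$) is infeasible, which is the last step of the linear search **AlgF3** of [19]. It also holds if branching on $\mathbf z$ is allowed, since one can follow the branches consistent with this $\mathbf z$.

Furthermore, $(\mathbf x,\mathbf y)$ is a convex combination of the vertex–edge incidence vectors of $G[I]$ and $G[I\cup R]$. So the bound survives the addition of all inequalities valid for the Boolean quadric polytope of $G$, which is the convex hull of the incidence vectors of induced subgraphs.

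### 2.6 The aggregated model

**Theorem 3** *Under the assumptions of Theorem 1, let*

$$\beta=\frac{(\tau-1)(\tau-2)^2}{2(\tau^2-2\tau+2)}.$$

*For every fixed $\gamma\in(0,1]$, w.h.p. $\omega^4_{LP}(\gamma)=\Theta(n^\beta N)=\Theta(n^\beta\omega_\gamma)$, and every B&B tree for **F4** has $2^{\Omega(n^\beta N)}$ leaves.*

*Proof* Put $\rho=n^\beta$ and $X=\rho^{2/b-1}$. Since $\beta(b+2a/b)=(\tau-2)/2$, we have

$$(\rho X)^b=\rho^2,\qquad \sqrt n\,X^{-a}=\rho N,\qquad X=o(n/N).$$

The mean (4) is always $O(Nt^br_i^{-a})$, and it has this order when $r_it\ge1$. Also $N(n/N)^b=\sqrt n$. By (3) and monotonicity in the rank, the following hold w.h.p. for each fixed $\varepsilon\in(0,1]$. The constants $c,C>0$ do not depend on ε.

(a) Degrees are at least $c\rho N$ in $V_X$, and at most $C\rho N$ outside $V_X$.

(b) $\deg(i,V_X)\le C\rho N$ for $i\notin V_\rho$, and $\deg(i,V_X)\ge c\varepsilon^{-a}\rho N$ for $i\in V_{\varepsilon\rho}$.

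(c) $\sum_{i\in V_{\varepsilon\rho}}\deg(i,V_X)\le C\varepsilon^b\rho^2N^2$.

For (c), we also use $\sum_{i\in V_{\varepsilon\rho}}r_i^{-a}\le2N(\varepsilon\rho)^b/b$. This holds w.h.p. by the weak law of large numbers, since $a<1$ and, given $V_{\varepsilon\rho}$, the ratios $r_i/(\varepsilon\rho)$ are independent and uniform on $(0,1)$.

*Upper bound.* Consider a feasible point of value $s$. Bound $v_i$ by $\deg(i,V)x_i$ outside $V_X$, and by the sum over the neighbors of $i$ inside $V_X$. Then (a)–(c) with $\varepsilon=1$ give

$$\gamma s(s-1)\le\sum_i v_i\le C\rho Ns+\sum_jx_j\deg(j,V_X)\le2C\rho Ns+C\rho^2N^2.$$

Hence $s=O(\rho N)$.

*Lower bound.* Let ε be small. Consider a node whose set $F$ of fixed vertices has size at most $\varepsilon\rho N/4$. Put $H=V_{\varepsilon\rho}\setminus F$ and $P=V_X\setminus(H\cup F)$. Set $x_i=1$ on $H$, and set

$$x_j=\frac{\deg(j,H)}{\deg(j,V)},\qquad v_j=\deg(j,H)\qquad\text{for }j\in P.$$

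All other free $x_i$, and all other $v_i$, are zero. The constraints on the individual $v_i$ are satisfied.

We have $|H|\ge\varepsilon\rho N/2$ and $|H\cup F|\le2\varepsilon\rho N$. By (b),

$$\sum_j v_j\ge|H|\,(c\varepsilon^{-a}-2\varepsilon)\rho N\ge\frac c4\,\varepsilon^b\rho^2N^2.$$

By (a) and (c), the value $s=\sum_i x_i$ lies between $\varepsilon\rho N/2$ and $(2+C/c)\varepsilon^b\rho N$. For small ε, it follows that $\sum_jv_j\ge s^2\ge2\bar f(s)$. The point is thus feasible with a suitable $\mathbf z$.

Taking $F=\emptyset$ proves the bound on $\omega^4_{LP}(\gamma)$. Since $\omega_\gamma=\Theta(N)$, by Theorem 1(i) and because $V_1$ is a clique, no node of depth at most $\varepsilon\rho N/4$ is a leaf. □

## 3 Finding maximum $f(\cdot)$-dense subgraphs

The experiments in [19] also cover $f(k)=\gamma k^{3/2}$. For subquadratic powers, the optimal set is much larger than $V_{t^*}$, so the obstruction in Theorem 1(iii) does not arise.

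**Theorem 4** *Let $G$ be as in Theorem 1. Let $f(k)=\gamma k^\alpha$ with fixed $\gamma>0$ and $1<\alpha<2$, and put*

$$k_n=\left(\frac{c_0\,n^{1-2b}}{2b^2\gamma}\right)^{1/(\alpha-2b)}.$$

*Then $\omega(f)/k_n\to1$ in probability, and w.h.p.*

$$0\le\omega^3_{LP}(f)-\omega(f)=O\big(1+k_n^{3-2\alpha}\log^4n\big).$$

*If $\alpha>3/2$, then w.h.p. $\omega(f)=\lfloor\omega^3_{LP}(f)\rfloor$.*

*Proof* The exponent $(1-2b)/(\alpha-2b)$ of $k_n$ is less than 1. It is larger than $(1-2b)/(2-2b)$, which is the exponent of $N$. Hence $ck_n/N$ is a scale for every constant $c>0$.

By Proposition 3, (1) and the identity $N^{2a}=n^{1-2b}$,

$$\frac{\hat e(\lfloor ck_n\rfloor)}{f(\lfloor ck_n\rfloor)}\to c^{2b-\alpha}\quad\text{in probability}.$$

By (5), $\omega^3_{LP}(f)/k_n\to1$ in probability. For the scale $t=k_n/N$, we have $\mu=\Theta(k_n^{\alpha-1})$ and $\Gamma/\mu=\Theta(k_n^{3-2\alpha}\log^4n)=o(k_n)$. All statements now follow from Proposition 5. □

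## 4 Numerical values and discussion

Let $\kappa(u)=\min\{1,u^{-a}\}$. For $t\ge1$ and $\zeta=t^{2b}$, integration gives

$$tm(t)=\frac{\zeta-a}b,\qquad M(t)=\frac12+\frac{\zeta-1-a\ln\zeta}{2b^2}.$$

Equating these expressions and using (2), we obtain

$$\gamma^*=\frac{2(\zeta-a)}{b\,\zeta^{1/b}},\qquad\text{where }\zeta>1\text{ solves }(3-\tau)\zeta=a+\ln\zeta.$$

**Table 1** Rounded parameter values for Chung–Lu and threshold geometric graphs

| τ | 2.1 | 2.3 | 2.5 | 2.7 | 2.9 |
|---|---|---|---|---|---|
| $t^*$ | 4.4 | 5.9 | 8.6 | 15.3 | 52.8 |
| $\gamma^*$ | 0.450 | 0.373 | 0.285 | 0.184 | 0.064 |
| β | 0.002 | 0.022 | 0.058 | 0.107 | 0.167 |

Theorem 1 suggests a test that needs no estimate of τ. The product $\gamma\,\omega^3_{LP}(\gamma)$ should be nearly constant for large γ, and the gap should close where this product begins to fall. For AS-735, Table 4 of [19] gives $\gamma(\omega^3_{LP}-1)\approx17.7$ for each of $\gamma=0.5,\dots,0.9$. The product falls from $\gamma=0.4$ downwards, and the rounded bound is exact from $\gamma=0.5$ downwards.

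The small values of β are consistent with the competitive performance of **F4** in [19]. For $n=10^4$ and $\tau\le2.5$, the factor $n^\beta$ is at most about 1.7.

These comparisons are only illustrative. Our theorems are asymptotic, and some real networks depart from the pattern. For example, California has a gap of more than 7 at $\gamma=0.1$.

## 5 Concluding remarks

On the random graphs considered here, the behavior of **F3** is decided by comparing γ with the limiting edge density $\gamma^*$ of $V_{t^*}$, a set of asymptotically maximum average degree. Below this density, the LP bound certifies the optimum. Above it, the LP can spread fractional weight over $V_{t^*}$, and variable branching needs exponentially many nodes in $N$ to exclude such points.

Three questions remain open. First, we have not determined the additive gap or the tree size at $\gamma=\gamma^*$. Second, we do not know whether exactness in Theorem 4 extends to $\alpha\le3/2$. Finally, Remark 2 shows that effective cuts above $\gamma^*$ must use the size or density constraints, and it would be useful to know whether a polynomial family of such cuts can close the gap.

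## References

1. Anantharam, V., Salez, J.: The densest subgraph problem in sparse random graphs. Ann. Appl. Probab. **26**, 305–327 (2016)
2. Baguley, S., Maus, Y., Ruff, J., Skretas, G.: Hyperbolic random graphs: clique number and degeneracy with implications for colouring. In: STACS 2025. arXiv:2410.11549
3. Balister, P., Bollobás, B., Sahasrabudhe, J., Veremyev, A.: Dense subgraphs in random graphs. Discret. Appl. Math. **260**, 66–74 (2019)
4. Bogerd, K.: Quasi-cliques in inhomogeneous random graphs. arXiv:2009.04945 (2020)
5. Bringmann, K., Keusch, R., Lengler, J.: Geometric inhomogeneous random graphs. Theor. Comput. Sci. **760**, 35–54 (2019)
6. Charikar, M.: Greedy approximation algorithms for finding dense components in a graph. In: APPROX 2000, pp. 84–95. Springer (2000)
7. Chung, F., Lu, L.: Connected components in random graphs with given expected degree sequences. Ann. Comb. **6**, 125–145 (2002)
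8. Dewenter, T., Hartmann, A.K.: Phase transition for cutting-plane approach to vertex-cover problem. Phys. Rev. E **86**, 041128 (2012)
9. Dey, S.S., Dubey, Y., Molinaro, M.: Branch-and-bound solves random binary IPs in poly($n$)-time. Math. Program. **200**, 569–587 (2023)
10. Gallo, G., Grigoriadis, M.D., Tarjan, R.E.: A fast parametric maximum flow algorithm and applications. SIAM J. Comput. **18**, 30–55 (1989)
11. Janson, S., Łuczak, T., Norros, I.: Large cliques in a power-law random graph. J. Appl. Probab. **47**, 1124–1135 (2010)
12. Kawase, Y., Miyauchi, A.: The densest subgraph problem with a convex/concave size function. Algorithmica **80**, 3461–3480 (2018)
13. Marinelli, F., Pizzuti, A., Rossi, F.: LP-based dual bounds for the maximum quasi-clique problem. Discret. Appl. Math. **296**, 118–140 (2021)
14. Miao, Z., Balasundaram, B.: An ellipsoidal bounding scheme for the quasi-clique number of a graph. INFORMS J. Comput. **32**, 763–778 (2020)
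15. Nagano, K., Kawahara, Y., Aihara, K.: Size-constrained submodular minimization through minimum norm base. In: ICML 2011, pp. 977–984 (2011)
16. Pattillo, J., Veremyev, A., Butenko, S., Boginski, V.: On the maximum quasi-clique problem. Discret. Appl. Math. **161**, 244–257 (2013)
17. Sion, M.: On general minimax theorems. Pac. J. Math. **8**, 171–176 (1958)
18. Takabe, S., Hukushima, K.: Typical performance of approximation algorithms for NP-hard problems. arXiv:1605.04679 (2016)
19. Veremyev, A., Prokopyev, O.A., Butenko, S., Pasiliao, E.L.: Exact MIP-based approaches for finding maximum quasi-cliques and dense subgraphs. Comput. Optim. Appl. **64**, 177–214 (2016)
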